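\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\smcal}{\mathsf{SMCal}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}[#1]}

\title{The Exponent of $\ell_2$-Swap Multicalibration\\
against Linear Functions is $\frac13-\Theta(\frac1d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study online $\ell_2$-swap multicalibration against bounded linear functions
on $\R^d$. \citet{lss} gave an efficient algorithm with error
$\tilde{\cO}(T^{1/3}d^{2/3})$, and \citet{hlss} removed the factor $d^{2/3}$.
We show that the dimension belongs in the exponent of $T$, and we determine its
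effect there up to a constant factor. Our algorithm runs in polynomial time and
has error $\tilde{\cO}(T^{\frac13-\frac{2}{9d+\cO(\log d)}})$, with hidden
constants independent of $d$. Conversely, every algorithm has error at least
$T^{\frac13-\frac{4}{3(d-2)}-o(1)}$, even against an oblivious adversary. The
optimal exponent is therefore $\frac13-\Theta(\frac1d)$. The algorithm applies
more generally to contexts of packing dimension $D$ in a Hilbert space. In that
setting we show that its leading constant is also optimal: the exponent is
$\frac13-\frac{2}{9D}+\cO(\frac{\log D}{D^2})$.
\end{abstract}

\section{Introduction}

A forecaster is \emph{multicalibrated} \citep{hkrr} if, on the rounds where it
predicts any given value, its residuals are uncorrelated with every hypothesis
in a prescribed class. \emph{Swap multicalibration} \citep{gkr} lets the auditor
choose a different hypothesis for each predicted value. Answering a question of
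\citet{gjrr}, \citet[Theorem 1]{lss} achieved $\ell_2$-swap multicalibration
error $\cO(T^{1/3}(d\log T)^{2/3})$ over $T$ rounds against linear functions on
$\R^d$. The best later bound that we know of is the dimension-free
$\tilde{\cO}(T^{1/3})$ of \citet{hlss}.

The exponent $\frac13$ balances two costs. A forecaster that uses $N$ values
pays about $N$ for the randomness of the labels and about $T/N^2$ for rounding.
Without contexts, rounding errors can be cancelled in later rounds, which is how
\citet{dagan} improved the classical rate for $\ell_1$-calibration. With
$\cO(\log^3T)$ groups, cancellation saves at most logarithmic factors
\citep{clnr}. Neither result says how much can be saved against linear functions
in a fixed dimension. We show that the saving is a factor $T^{\Theta(1/d)}$.

\subsection{Contributions and Overview of Results}

Throughout, let
\[
\alpha(s):=\frac{s}{3s+2}=\frac13-\frac{2}{9s+6}.
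\]
\begin{itemize}
\item In Section~\ref{sec:upper} we give an efficient algorithm with error
$\tilde{\cO}(T^{\alpha(D+\cO(\log D))})$ for contexts of packing dimension $D$.
This covers the unit ball of $\R^d$ with $D=d$. There are three steps.
\begin{enumerate}
\item A quadratic potential lets the forecaster act as if it knew the mean of
each label, at a dimension-free cost.
\item The contexts are clustered into types. Rounding errors are recorded by
type and repaid in later rounds of the same type. A sign preservation game
chooses the direction of rounding.
\item To obtain the constant $\frac29$ we use almost as many types as grid
cells, so a typical game has only $N^{\cO(\log D/D)}$ moves on $N$ cells. We
give a strategy that saves a polynomial factor even in this sparse regime.
\end{enumerate}
\item In Section~\ref{sec:lower} we prove two lower bounds. On $\R^d$, no
algorithm has exponent below $\frac13-\frac{4}{3(d-2)}$. Under packing
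dimension $D$, no algorithm has exponent below $\alpha(D-6)$.
\end{itemize}
Table~\ref{tb} summarizes the results. On $\R^d$ the two coefficients of $1/d$
differ by a factor of $6$, and we do not close this gap. The universal constant
in the term $\cO(\log D)$ is large and has not been optimized.

\begin{table}[h]
\centering
\caption{Exponents of $T$ for swap multicalibration against linear functions,
for fixed $d\ge3$ and $D\ge6$. The previous bounds are from \citet{lss,hlss}.}
\label{tb}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Error and contexts & Previous bound & New upper bound & New lower bound\\ \hline
$\ell_2$, unit ball of $\R^d$ & $\frac13$ & $\frac13-\frac{2}{9d+\cO(\log d)}$
 & $\frac13-\frac{4}{3(d-2)}$\\ \hline
$\ell_2$, packing dimension $D$ & $\frac13$ & $\frac13-\frac{2}{9D+\cO(\log D)}$
 & $\frac13-\frac{2}{9D-48}$\\ \hline
$\ell_1$, unit ball of $\R^d$ & $\frac23$ & $\frac23-\frac{1}{9d+\cO(\log d)}$
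 & $\frac23-\frac{2}{3(d-2)}$\\ \hline
\end{tabular}
\end{table}

\subsection{Preliminaries}

\paragraph{Online Swap Multicalibration.}
Let $\cX$ be a subset of the unit ball of a Hilbert space, and let the horizon
$T\ge3$ be known. In round $t$ the adversary shows $x_t\in\cX$, and the
forecaster draws a prediction $p_t\in[0,1]$. The label $y_t\in\{0,1\}$ is then
revealed. An \emph{adaptive} adversary may use the whole past, but not the
current draw. An \emph{oblivious} adversary fixes its sequence in advance. Put
\[
n_p:=\sum_{t=1}^T\ind{p_t=p},\qquad S_p:=\sum_{t:\,p_t=p}x_t(y_t-p),\qquad
\smcal_q:=\sum_{p:\,n_p>0}n_p\Big\|\frac{S_p}{n_p}\Big\|^q .
\]
This is the $\ell_q$-swap multicalibration error against
$\{\ip{\theta}{\cdot}:\|\theta\|\le1\}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\smcal_1^2\le T\cdot\smcal_2 .
\end{equation}
\citet{lss} take $\cX_d:=\{x\in\R^d:\|x\|\le1,\ x_1=\frac12\}$ and the class
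$\mathcal F_1^{\mathsf{lin}}$ of linear functions bounded by $1$ on $\cX_d$. The
coefficient vectors of this class form a set lying between the balls of radius
$1$ and $2$. Their error is thus between $\smcal_q$ and $2^q\smcal_q$, and all
our bounds on $\cX_d$ apply to it.

\paragraph{Packing Dimension.}
We say that $\cX$ has \emph{packing dimension at most $D$} if, for every
$\gamma\in(0,1]$, each subset of $\cX$ with pairwise distances greater than
$4\gamma$ has at most $\gamma^{-D}$ points. The unit ball of $\R^d$ has packing
dimension at most $d$. Indeed, such a subset has at most one point if
$\gamma\ge\frac12$, and otherwise a volume comparison bounds its size by
$(1+\frac1{2\gamma})^d\le\gamma^{-d}$.

\paragraph{Sign Preservation.}
This game is due to \citet{qv}. There are $N$ cells in a row. An adversary
requests distinct cells one at a time and may stop at any moment. The player
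puts a sign, $+$ or $-$, in each requested cell. A request \emph{erases} every
$+$ to its right and every $-$ to its left. A sign that is never erased
\emph{survives}.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, and logarithms are natural unless a base is shown.
Constants hidden in $\cO(\cdot)$ are universal, and $\tilde{\cO}(\cdot)$ also
hides powers of $\log T$.

\subsection{Comparison with Related Work}

\paragraph{Calibration.}
\citet{dagan} used a variant of sign preservation to obtain
$\ell_1$-calibration error $\cO(T^{2/3-\varepsilon})$. \citet{df} and
\citet{chen} gave explicit exponents, and \citet{zhang} gave an efficient
forecaster. Two recent preprints show that this variant determines the optimal
exponent \citep{opt,expo}. These results concern forecasting without contexts.

We take two ideas from \citet{dagan}: repaying an old bias when the current mean
lies on the appropriate side of it, and passing a multiplicative bias down a
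recursive sign strategy. Their game bound has the form $N^{a}t^{a'}$ for $t$
moves, with fixed exponents. It is vacuous when $t$ is a small power of $N$,
which is the regime of Lemma~\ref{lem:sign}. Our proof of that lemma uses
exponential weights \citep{fs} and an average over time scales in the spirit of
\citet{drucker}.

\paragraph{(Swap) Multicalibration.}
\citet{hlss} obtain $\tilde{\cO}(T^{1/3})$ for every class that has an online
learner with regret $\tilde{\cO}(\sqrt T)$. The two-point randomization in
Lemma~\ref{lem:mean} is the one used there and by \citet{gupta}, and our
potential is related to the analysis of calibeating by \citet{fh}.

\citet{clnr} prove an $\tilde\Omega(T^{2/3})$ lower bound on
$\ell_1$-multicalibration with $\cO(\log^3T)$ groups that depend only on the
context. They also observe that a constant number of \emph{binary} groups is no
harder than calibration. Like them, we use threshold-like tests to penalize
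predictions far from the true mean. They build these tests by approximating
thresholds with a number of groups that grows with $T$. Our tests in
Theorem~\ref{thm:euclid} are random, and on one side of the threshold they have
the correct sign only in conditional expectation. This allows the dimension to
stay fixed.

\section{Achieving $\tilde{\cO}(T^{\frac13-\frac{2}{9d+\cO(\log d)}})$
$\ell_2$-Swap Multicalibration}\label{sec:upper}

We first reduce swap multicalibration to a deterministic rounding problem. We
then bound the sign preservation game and use it to solve the rounding problem.
The three lemmas of this section are proved in Appendix~\ref{app:upper}.

\subsection{From swap multicalibration to rounding known means}

A \emph{rounding rule} receives $(x_t,\mu_t)\in\cX\times[0,1]$ in round $t$ and
outputs $p_t\in[0,1]$ as a deterministic function of its inputs so far. Its bias
is
\[
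\mathsf{Bias}:=\sum_{p:\,n_p>0}\frac{\|B_p\|^2}{n_p},\qquad\text{where }
B_p:=\sum_{t:\,p_t=p}x_t(\mu_t-p).
\]

\begin{lemma}\label{lem:mean}
Suppose that a rounding rule outputs at most $P$ distinct values on every input
sequence of length $T$. A forecaster can choose the inputs $\mu_t$ online, using
$\cO(\log T)$ trial evaluations of the rule per round, so that against any
adaptive adversary and for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\smcal_2\le2\,\mathsf{Bias}+2P(1+\log T)+4+8\log\tfrac1\delta .
\]
\end{lemma}

\subsection{Bound on sign preservation with few moves}

\begin{lemma}\label{lem:sign}
For every $\beta\in(0,\frac12]$ there is an integer $Q=Q(\beta)\ge2$ with
$\log Q=\cO(\log\frac1\beta)$ and the following property. For all integers
$b,m\ge0$, there is a deterministic strategy on $N=2^b$ cells that leaves at
most
\[
2N^{\beta}(Q/2)^m
\]
surviving signs on every sequence of at most $Q^m$ requests. It uses
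$\mathrm{poly}(N,m)$ arithmetic operations.
\end{lemma}

For $t=Q^m$ moves the bound reads $2N^\beta t^{1-1/\log_2Q}$. The exponent of
$N$ can therefore be made as small as $1/D$, while the saving in the exponent of
$t$ remains of order $1/\log D$.

\subsection{Bound on the rounding bias}

The rule has parameters $\beta$, $N=2^b\le T$ and positive integers $G,m$. Put
$Q=Q(\beta)$ and $R=\lceil GT/N\rceil$. Divide $[0,1]$ into the \emph{cells}
$[\frac{j-1}N,\frac jN)$ for $j\in[N]$, adding the point $1$ to the last cell.
The endpoints of the cells are the \emph{grid points}.

The rule keeps a list of \emph{centers}. A context becomes a new center if it is
farther than $4/G$ from all existing ones. The \emph{type} of a context is the
first center within distance $4/G$ of it. For every grid point $p$ and center
$c$, the rule keeps a \emph{balance} $\Lambda_{p,c}$, initially $0$. For every
center $c$ and $r\in[R]$, it plays a sign preservation game $(c,r)$ with the
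strategy of Lemma~\ref{lem:sign}, restarted after every $Q^m$ requests.

Given a context of type $c$ and a mean $\mu$ in cell $j$, the rule takes the
first applicable action below.
\begin{enumerate}
\item \textbf{Repay.} If some grid point $p$ has $|\Lambda_{p,c}|\ge1$ and
$\Lambda_{p,c}(\mu-p)\le0$, output the smallest such $p$ and add $\mu-p$ to
$\Lambda_{p,c}$.
\item \textbf{Borrow.} If the pair $(j,c)$ has borrowed $r-1<R$ times so far,
request cell $j$ in game $(c,r)$. Output the left endpoint of the cell if the
sign is $+$, and the right endpoint if it is $-$. Writing $p$ for the output,
add $\mu-p$ to $\Lambda_{p,c}$.
\item \textbf{Overflow.} Output a multiple of $\frac1{GN}$ nearest to $\mu$.
\end{enumerate}
Game $(c,r)$ receives only the $r$-th borrowing of each pair $(j,c)$, so its
requests are distinct. All types share the same grid points, so having many
types does not increase the number of predicted values.

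\begin{lemma}\label{lem:round}
Suppose that $\cX$ has packing dimension at most $D$ and that
\begin{equation}\label{eq:cond}
2^m\ge G^2N^\beta,\qquad G^{D+1}Q^m\le N .
\end{equation}
On every input sequence of length $T$, the rule outputs at most $4N$ distinct
values and has $\mathsf{Bias}\le4N+140\,T/(GN)^2$.
\end{lemma}

Thus $\cO(N)$ values achieve the rounding error of a grid that is $G$ times
finer. Taking $G$ close to $N^{1/D}$ gives the main upper bound.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following holds. Let $D\ge1$,
$D'=D+C\log(2D)$ and $\alpha=\alpha(D')$. There is a forecaster that, on any
$\cX$ of packing dimension at most $D$ and against any adaptive adversary,
achieves
\[
\smcal_2=\cO\Big(T^{\alpha}(\log T)^{1-\alpha}+\log\tfrac1\delta\Big)
\]
with probability at least $1-\delta$, and
$\E[\smcal_2]=\cO(T^{\alpha}(\log T)^{1-\alpha})$. It uses $\mathrm{poly}(T)$
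arithmetic operations and inner products. In particular, this holds on $\cX_d$
with $D=d$.
\end{theorem}

\begin{proof}
Set $\beta=1/(2D')$, so that $\log Q=\cO(\log(2D'))$. Since
$\log(2D')\le\log(2D)+\log(1+2C)$, a large enough universal $C$ ensures
\[
D+1+3\log_2Q\le D'\qquad\text{for all }D\ge1 .
\]
Let $N=2^b$ be the largest power of two not exceeding $(T/\log T)^\alpha$. Put
$g=\lfloor b/D'\rfloor$, $G=2^g$ and $m=3g$.

If $g\ge1$, then $b\le2gD'$, so $N^\beta\le G$ and $2^m=G^3\ge G^2N^\beta$.
Moreover $G^{D+1}Q^m\le2^{gD'}\le N$. Hence Lemma~\ref{lem:round} applies. If
$g=0$, we instead round to the nearest grid point, which satisfies the
conclusion of that lemma with $G=1$.

In both cases $G\ge N^{1/D'}/2$, so Lemma~\ref{lem:mean} gives
\[
\smcal_2=\cO\Big(N\log T+\frac{T}{N^{2+2/D'}}+\log\tfrac1\delta\Big).
\]
As $1/\alpha=3+2/D'$, the second term is $\cO(N\log T)$. This proves the
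high-probability bound. The forecaster does not depend on $\delta$, so
integrating the tail gives the bound in expectation. Finally, at most $T$ games
are ever started and at most $T$ balances are ever nonzero, and $m=\cO(\log T)$.
The running time therefore follows from Lemmas~\ref{lem:mean}
and~\ref{lem:sign}.
\end{proof}

Since $\alpha<\frac13$, this bound is never larger in order than that of
\citet{lss}, whatever the relation between $d$ and $T$.

\section{Lower Bounds on Swap Multicalibration}\label{sec:lower}

Both lower bounds follow from one reduction. The proofs are in
Appendix~\ref{app:lower}.

\subsection{From random tests to lower bounds}

For an integer $N\ge1$, let $\nu_j=\frac14+\frac{2j-1}{4N}$ for $j\in[N]$, and
let $\Delta=\frac1{8N}$. A \emph{block at location $j$} consists of $N^2$
consecutive rounds with a common context. Its labels are independent with mean
$\nu_j+\sigma\Delta$, where $\sigma\in\{\pm1\}$ is a hidden sign belonging to
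the block.

A \emph{block adversary} draws a schedule of blocks in advance and,
independently, draws independent uniform hidden signs. It plays the blocks in
order, and fills any remaining rounds with a fixed context and the label $1$.
Let $\mu_t$ be the mean of $y_t$ given these initial draws.

\begin{lemma}\label{lem:test}
Let $\gamma>0$, and let $(\theta_p)_{p\in[0,1]}$ be vectors of norm at most $1$
that are determined by the initial draws of a block adversary. Suppose that, for
every $t$,
\begin{equation}\label{eq:test}
\E\big[\ip{\theta_{p_t}}{x_t}(\mu_t-p_t)\big]\ge
\gamma\,\E\big[|\mu_t-p_t|\cdot\ind{t\text{ lies in a block}}\big].
\end{equation}
Then $\E[\smcal_1]\ge\frac{\gamma N}{16}\,\E[\text{number of blocks}]$.
\end{lemma}

A block adversary ignores the predictions. A lower bound against it therefore
gives, for each forecaster, a fixed sequence on which the same bound holds.

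\subsection{Lower bound in Euclidean space}

\begin{theorem}\label{thm:euclid}
For every $d\ge3$ and $T\ge3$ there is an oblivious adversary on $\cX_d$ against
which every forecaster has
\[
\E[\smcal_1]\ge T^{\frac23-\frac{2}{3(d-2)}}\,2^{-\cO(\sqrt{\log T})},\qquad
\E[\smcal_2]\ge T^{\frac13-\frac{4}{3(d-2)}}\,2^{-\cO(\sqrt{\log T})} .
\]
\end{theorem}

The adversary places the leaves of a tree on a paraboloid, where the squared
distance to a given leaf is a linear function of the context. It visits the
leaves in order of increasing mean, and abandons each subtree after a random
number of children. Suppose that the forecaster creates a bias and plans to
repay it with nearby contexts. The subtree may be abandoned before those
contexts arrive, and a squared-distance test then detects the unpaid bias.

\begin{corollary}\label{cor}
Fix $d\ge3$ and let $d'=d+C\log(2d)$. Against $\mathcal F_1^{\mathsf{lin}}$, the
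minimax expected $\ell_2$-swap multicalibration error lies between
\[
T^{\frac13-\frac4{3(d-2)}-o(1)}\quad\text{and}\quad
\tilde{\cO}\big(T^{\frac13-\frac2{9d'+6}}\big),
\]
and the minimax expected $\ell_1$ error lies between
$T^{\frac23-\frac2{3(d-2)}-o(1)}$ and
$\tilde{\cO}(T^{\frac23-\frac1{9d'+6}})$. These bounds hold for oblivious and
for adaptive adversaries, and also for multicalibration without swaps.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:euclid} with \eqref{eq:cs} and
Jensen's inequality. The error without swaps is at most the swap error.
Conversely, $\|S_p\|^q\le\sum_{a\in[d]}|(S_p)_a|^q$ for $q\in\{1,2\}$, so some
single coordinate function has error at least $\smcal_q/d$.
\end{proof}

\subsection{Lower bound under packing dimension}

\begin{theorem}\label{thm:pack}
For every $D\ge6$ there is $c_D>0$ with the following property. For every
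$T\ge3$ there are a set $\cX$ of packing dimension at most $D$ and an oblivious
adversary on $\cX$ against which every forecaster has
$\E[\smcal_2]\ge c_DT^{\alpha(D-6)}$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this places the optimal exponent between
$\alpha(D-6)$ and $\alpha(D+\cO(\log D))$. Both equal
$\frac13-\frac2{9D}+\cO(\frac{\log D}{D^2})$.

\section{Conclusion and Future Directions}

The optimal exponent of $\ell_2$-swap multicalibration against linear functions
on $\R^d$ is $\frac13-\Theta(\frac1d)$, and an efficient algorithm attains this
order. The coefficient of $1/d$ lies between $\frac29$ and $\frac43$, and its
value remains open. By Theorem~\ref{thm:pack}, an algorithm that improves on
$\frac29$ must use more about $\R^d$ than its packing numbers. Two possibilities
are to repay a bias with a convex combination of several contexts, and to cancel
label noise as well as rounding error.

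\begin{thebibliography}{99}
\bibitem[arXiv:2612.26869(2026)]{expo}
The exponent of sequential calibration against adaptive and oblivious
adversaries (2026). arXiv:2612.26869.
\bibitem[arXiv:2612.31356(2026)]{opt}
Optimal sequential calibration (2026). arXiv:2612.31356.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}.
Cambridge University Press.
\bibitem[Chen(2026)]{chen}
Chen, E. (2026). Narrowing the sequential calibration gap from both sides.
arXiv:2612.20611.
\bibitem[Collina et~al.(2026)]{clnr}
Collina, N., Lu, J., Noarov, G., and Roth, A. (2026). Optimal lower bounds for
online multicalibration. arXiv:2601.05245.
\bibitem[Dagan et~al.(2025)]{dagan}
Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and
Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration.
In \emph{STOC}. arXiv:2406.13668.
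\bibitem[Dai and Fishelson(2026)]{df}
Dai, E. and Fishelson, M. (2026). Explicit asymptotic bounds for sequential
calibration beyond $T^{2/3}$. arXiv:2610.07623.
\bibitem[Drucker(2013)]{drucker}
Drucker, A. (2013). High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 5(3).
\bibitem[Foster and Hart(2023)]{fh}
Foster, D.~P. and Hart, S. (2023). ``Calibeating'': Beating forecasters at their
own game. \emph{Theoretical Economics}, 18(4).
\bibitem[Freund and Schapire(1997)]{fs}
Freund, Y. and Schapire, R.~E. (1997). A decision-theoretic generalization of
on-line learning and an application to boosting. \emph{Journal of Computer and
System Sciences}, 55(1).
\bibitem[Garg et~al.(2024)]{gjrr}
Garg, S., Jung, C., Reingold, O., and Roth, A. (2024). Oracle efficient online
multicalibration and omniprediction. In \emph{SODA}.
\bibitem[Gopalan et~al.(2023)]{gkr}
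Gopalan, P., Kim, M.~P., and Reingold, O. (2023). Swap agnostic learning, or
characterizing omniprediction via multicalibration. In \emph{NeurIPS}.
\bibitem[Gupta et~al.(2022)]{gupta}
Gupta, V., Jung, C., Noarov, G., Pai, M.~M., and Roth, A. (2022). Online
multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}.
\bibitem[H{\'e}bert-Johnson et~al.(2018)]{hkrr}
H{\'e}bert-Johnson, U., Kim, M.~P., Reingold, O., and Rothblum, G. (2018).
Multicalibration: Calibration for the (computationally-identifiable) masses. In
\emph{ICML}.
\bibitem[Hu et~al.(2025)]{hlss}
Hu, L., Luo, H., Senapati, S., and Sharan, V. (2025). Efficient swap
multicalibration of elicitable properties. arXiv:2511.04907.
\bibitem[Luo et~al.(2025)]{lss}
Luo, H., Senapati, S., and Sharan, V. (2025). Improved bounds for swap
multicalibration and swap omniprediction. arXiv:2505.20885.
\bibitem[Qiao and Valiant(2021)]{qv}
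Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via
sidestepping. In \emph{STOC}.
\bibitem[Zhang(2026)]{zhang}
Zhang, Z. (2026). Efficient sequential calibration with $O(T^{2/3-\epsilon})$
error bound. arXiv:2607.12928.
\end{thebibliography}

\appendix
\section{Deferred Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
Let $\xi_p=\sum_{t:\,p_t=p}x_t(y_t-\mu_t)$ and
$\Phi=\sum_{p:\,n_p>0}\|\xi_p\|^2/n_p$. Since $S_p=B_p+\xi_p$, we have
$\smcal_2\le2\,\mathsf{Bias}+2\Phi$.

\emph{Choice of $\mu_t$.} For $\mu\in\{0,\frac1T,\dots,1\}$, let $p(\mu)$ be the
value that the rule would output on $(x_t,\mu)$. Using the values of $\xi$ and
$n$ before round $t$, define
\[
g(\mu)=\frac{\ip{\xi_{p(\mu)}}{x_t}}{n_{p(\mu)}+1}\in[-1,1].
\]
If $g(0)\le0$, take $\mu_t=0$. Otherwise, if $g(1)\ge0$, take $\mu_t=1$. In the
remaining case, bisection finds $\mu$ with $g(\mu)>0\ge g(\mu+\frac1T)$. We then
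draw $\mu_t$ from these two points so that $\E[g(\mu_t)]=0$. Write
$g_t=g(\mu_t)$ and $\epsilon_t=y_t-\mu_t$. In every case, conditionally on the
past, on $x_t$ and on $y_t$, we have $\E[g_t\epsilon_t]\le1/T$.

\emph{Growth of $\Phi$.} Let $(\xi,n)$ be the state of the value $p_t$ before
round $t$. Reading $0/0$ as $0$, the increase of $\Phi$ is
\[
\frac{\|\xi+\epsilon_tx_t\|^2}{n+1}-\frac{\|\xi\|^2}{n}
\le2g_t\epsilon_t+\frac1{n+1}-\frac{\|\xi\|^2}{(n+1)^2}
\le Y_t+\frac1{n+1},
\]
where $Y_t:=2g_t\epsilon_t-g_t^2$. The terms $\frac1{n+1}$ sum to at most
$P(1+\log T)$.

Put $u=g_t\epsilon_t/2\in[-\frac12,\frac12]$. Then
$e^{Y_t/4}\le e^{u-u^2}\le1+u$, so the conditional mean of $e^{Y_t/4}$ is at
most $1+\frac1{2T}$. Hence $\E[\exp(\sum_tY_t/4)]\le e^{1/2}$. By Markov's
inequality, $\sum_tY_t\le2+4\log\frac1\delta$ with probability at least
$1-\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}
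We use the following guarantee for exponential weights
\citep[Theorem 2.2]{cbl}. With $n$ experts, at most $k$ rounds and losses in
$[0,W]$, the total loss averaged under the weights exceeds the loss of the best
expert by at most $W\sqrt{(k/2)\log n}$.

\begin{proof}
Set
\[
H=\lceil5/\beta\rceil,\qquad M=1296,\qquad k=1080^2H,\qquad Q=k^{M+1}.
\]
Then $\log Q=\cO(\log\frac1\beta)$. For a request $i$ and $s\in\{\pm1\}$, call
$(i,s)$ \emph{exposed} if the sign $s$ would survive when placed on request $i$.
We assign a real score $z_i$ to each request, online, so that every sequence of
at most $Q^m$ requests satisfies
\begin{equation}\label{eq:score}
\sum_{(i,s)\text{ exposed}}e^{sz_i}\le2\cdot2^{\beta b}(Q/2)^m .
\end{equation}
The strategy places a sign $s_i$ with $s_iz_i\ge0$. Each survivor then
contributes at least $1$ to the sum, which gives the lemma. We prove
\eqref{eq:score} by induction on $m$, for all $b$ at once. For $m=0$, take the
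score $0$.

\medskip\noindent\emph{Step 1: boxes.}
Let $m\ge1$, $q=Q^{m-1}$ and $V=2\cdot2^{\beta b}(Q/2)^{m-1}$. Cut the sequence
into at most $k^M$ \emph{slices} of $kq$ consecutive requests, the last possibly
shorter. Within a slice, assign each request to the largest dyadic interval of
cells that contains it and has been assigned fewer than $q$ requests in this
slice. Such an interval exists because requests are distinct.

A \emph{box} $B$ is a slice together with an interval $J_B$ that is assigned a
request in that slice. A slice has at most $k$ full boxes, and every box other
than the root has a full parent. Hence there are at most $2k+1\le3k$ boxes per
slice, and at most $3Q$ in total.

Each box scores its own requests by the construction for $m-1$ on $J_B$. Suppose
that $J_B$ has depth $h$, so that it has $2^{b-h}$ cells. By induction, the sum
in \eqref{eq:score} computed within this box is at most $2^{-\beta h}V$.

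Call a box \emph{shallow} if $h\le H$. When a shallow box receives its first
request, we give it a sign $s_B$, specified in Step 3. We add $s_B\log18$ to all
of its scores. Other boxes keep their scores.

\medskip\noindent\emph{Step 2: reduction to signs of boxes.}
Say that a request \emph{erases} $(B,+)$ if it belongs to a later slice than $B$
and lies to the left of all of $J_B$. Define erasing $(B,-)$ in the same way,
with right in place of left. Call a shallow box \emph{bad} if $(B,s_B)$ is never
erased.

If $(i,s)$ is exposed in the whole sequence, then it is exposed within its box
$B$, and $(B,s)$ is never erased. A shallow box that is not bad therefore has
exposed pairs only with $s=-s_B$, and contributes at most $V/18$ to
\eqref{eq:score}. A box that is not shallow contributes at most
$2^{-\beta H}V\le V/18$. A bad box contributes at most $18V$. If at most $Q/54$
boxes are bad, the total is at most
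\[
3Q\cdot\frac V{18}+\frac Q{54}\cdot18V=\frac{QV}2,
\]
which is \eqref{eq:score}.

\medskip\noindent\emph{Step 3: at most $Q/54$ boxes are bad.}
For $0\le r\le M$, partition the slices into consecutive groups of $k^r$, called
\emph{$r$-windows}. The last window is truncated where the sequence ends. Let
$A_r$ be the set of pairs $(B,s)$, with $B$ shallow, that no request in the
$r$-window of $B$ erases. Then $A_0\supseteq\dots\supseteq A_M$ and
$|A_0|\le6Q$. A shallow box is bad exactly when $(B,s_B)\in A_M$.

Take one expert for each dyadic interval $I$ of depth $\min(H,b)$. Expert $I$
recommends $+$ for a shallow box $B$ if $J_B$ lies entirely to the right of $I$,
and recommends $-$ otherwise.

For each $r<M$ and each $(r+1)$-window, run a fresh copy of exponential weights.
Its rounds are the at most $k$ constituent $r$-windows. The loss of an expert in
an $r$-window is the number of shallow boxes $B$ there whose recommended sign
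$s$ has $(B,s)\in A_r$. This loss lies in $[0,3k^{r+1}]$ and is known when the
$r$-window ends. Let $f_r(B,s)$ be the total normalized weight, during the
$r$-window of $B$, of the experts that recommend $s$ for $B$. It is known when
$B$ receives its first request, and $f_r(B,+)+f_r(B,-)=1$. Choose $s_B$ so that
\[
\frac1M\sum_{r=0}^{M-1}f_r(B,s_B)\ge\frac12 .
\]

Fix an $(r+1)$-window, and let $I$ be the expert that contains its last request.
Let $B$ be a shallow box of this window that is not in its last slice and has
$J_B\not\supseteq I$. Then $J_B$ is disjoint from $I$, so the last request
erases the sign that $I$ recommends for $B$. The remaining shallow boxes number
at most $3k$ in the last slice and $H+1$ in each other slice. The total loss of
$I$ is thus at most the number of pairs of $A_r\setminus A_{r+1}$ in the window,
plus $3k+(H+1)k^{r+1}$. The regret in the window is at most $3k^{r+1}\sqrt{kH}$.

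Summing over the at most $k^{M-r-1}$ windows, and using $4\le H\le k$, gives
\[
\sum_{(B,s)\in A_M}f_r(B,s)\le\sum_{(B,s)\in A_r}f_r(B,s)
\le|A_r\setminus A_{r+1}|+Q\Big(\frac{H+4}k+3\sqrt{\frac Hk}\Big)
\le|A_r\setminus A_{r+1}|+5Q\sqrt{\frac Hk}.
\]
The sets $A_r\setminus A_{r+1}$ are disjoint subsets of $A_0$. Averaging over
$r$ shows that the number of bad boxes is at most
\[
2\Big(\frac{6Q}M+5Q\sqrt{\frac Hk}\Big)=\frac Q{108}+\frac Q{108}=\frac Q{54}.
\]

For the running time, there are at most $N$ requests. Each passes through $m$
levels of recursion, and each level consults $M$ copies of exponential weights
with at most $N$ experts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
The centers are more than $4/G$ apart, so there are at most $G^D$ of them.

\emph{Number of values.} A pair $(j,c)$ overflows only after borrowing $R$
times, so at most $T/R\le N/G$ pairs overflow. Each uses at most $G+1$ values.
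Together with the $N+1$ grid points, this gives at most $4N$ values.

\emph{Number of survivors.} A sign that survives in its game also survives in
its run between restarts. By Lemma~\ref{lem:sign}, a game with $t$ requests has
at most $2N^\beta2^{-m}(t+Q^m)$ survivors. There are at most
$G^DR\le2G^{D+1}T/N$ games, with at most $T$ requests in total. By
\eqref{eq:cond}, the total number of survivors is at most
\begin{equation}\label{eq:surv}
2G^{-2}(T+2T)=6T/G^2 .
\end{equation}

\emph{Final balances.} A repayment decreases $|\Lambda_{p,c}|$ by exactly
$|\mu-p|$ and does not take the balance across zero. Let $v_{p,c}$ count the
borrowing rounds with type $c$ and output $p$ whose sign survives. We claim that
at the end
\begin{equation}\label{eq:bal}
|\Lambda_{p,c}|\le1+v_{p,c}/N .
\end{equation}
Let $\tau$ be the last borrowing round of type $c$ whose cell is contained in
$[0,p]$, or $\tau=0$ if there is none. If $\tau>0$, then $\mu_\tau\le p$ and no
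repayment was available, so $\Lambda_{p,c}<1$ both before and after round
$\tau$. If $\tau=0$, the balance starts at $0$.

After round $\tau$, the positive part of $\Lambda_{p,c}$ grows only when a
borrowing round of type $c$ puts $+$ in the cell with left endpoint $p$. Each
such round adds at most $1/N$. By the choice of $\tau$, no later request of type
$c$ lies to the left of that cell, so all these signs survive. This proves
$\Lambda_{p,c}\le1+v_{p,c}/N$. The symmetric argument with cells contained in
$[p,1]$ bounds $-\Lambda_{p,c}$.

Put $U_p=\sum_c|\Lambda_{p,c}|$, with $U_p=0$ if $p$ is not a grid point. From
\eqref{eq:surv} and \eqref{eq:bal},
\begin{equation}\label{eq:U}
\sum_pU_p\le2NG^D+\frac{6T}{G^2N}.
\end{equation}

\emph{Bias.} Suppose that $n'_p$ borrowing rounds output $p$. Each has
$|\mu_t-p|\le1/N$. Hence $U_p\le n'_p/N$, and the repayments at $p$ have total
size at most $n'_p/N$. Writing $c_t$ for the type of $x_t$, we have
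\[
B_p=\sum_c\Lambda_{p,c}\,c
+\sum_{\substack{t:\,p_t=p\\ \text{repay or borrow}}}(x_t-c_t)(\mu_t-p)
+\sum_{\substack{t:\,p_t=p\\ \text{overflow}}}x_t(\mu_t-p).
\]
It follows that
\[
\|B_p\|\le U_p+\frac4G\cdot\frac{2n'_p}N+\frac{n_p-n'_p}{GN}
\le U_p+\frac{8n_p}{GN}.
\]
Since $U_p\le n_p/N$, we get $\|B_p\|^2/n_p\le2U_p/N+128\,n_p/(GN)^2$. Summing
over $p$ and using \eqref{eq:U} yields
$\mathsf{Bias}\le4G^D+140\,T/(GN)^2$. Finally, $G^D\le N$ by \eqref{eq:cond}.
\end{proof}

\section{Deferred Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
On every outcome,
\[
\smcal_1\ge\sum_p\ip{\theta_p}{S_p}=\sum_t\ip{\theta_{p_t}}{x_t}(y_t-p_t).
\]
Given the initial draws, the past and $p_t$, the label $y_t$ has mean $\mu_t$.
We may therefore replace $y_t$ by $\mu_t$ in expectation and apply
\eqref{eq:test}.

It remains to bound $\E|\mu_t-p_t|$ inside a block, which we do by Le Cam's
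two-point method. Fix the schedule and the signs of all other blocks. The two
possible means lie in $[\frac14,\frac34]$ and differ by $2\Delta$. The two
resulting laws of $p_t$ thus have Kullback--Leibler divergence at most
$N^2(2\Delta)^2/\frac3{16}=\frac13$. By Pinsker's inequality, their total
variation distance is at most $\frac12$. The distances from any $p$ to the two
means sum to at least $2\Delta$, so $\E|\mu_t-p_t|\ge\Delta/2=\frac1{16N}$.
Summing over the $N^2$ rounds of each block finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euclid}}
\begin{proof}
Let $L=\lceil\sqrt{\log_2T}\rceil$, $k=\lfloor T^{1/(3L)}\rfloor$ and $N=k^L$.
Then $k\le2^L$ and $2^{-L}T^{1/3}\le N\le T^{1/3}$. Identify $[N]$ with the
words in $[k]^L$ in lexicographic order, and write $j_{<l}$ for the first $l-1$
letters of $j$.

\medskip\noindent\emph{Step 1: contexts.}
Let $\rho=k^{-1/(d-2)}$. The balls of radius $\rho$ around a maximal
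$\rho$-separated subset of the unit ball of $\R^{d-2}$ cover that ball. By
volume, the subset contains $k$ points $a_1,\dots,a_k$. Put $\tau=\rho/8$,
$\lambda=\tau^2\le\frac1{64}$ and
\[
u_j=\sum_{l=1}^L\tau^la_{j_l},\qquad\text{so that }\|u_j\|\le\tfrac17 .
\]
If $i$ and $j$ first differ in position $h$, then
$(8-\frac{16}7)\tau^{h+1}\le\|u_i-u_j\|\le\frac{16}7\tau^h$. Hence
\begin{equation}\label{eq:dist}
32\lambda^{h+1}\le\|u_i-u_j\|^2\le6\lambda^h .
\end{equation}
The contexts are $x^{(j)}=\frac12(1,u_j,\|u_j\|^2)$ and $x^*=\frac12(1,0,1)$,
all of which lie in $\cX_d$. Let $e=(2,0,0)$, so that $\ip ex=1$ on $\cX_d$. For
$l\in[L]$, define
\[
\psi_{i,l}=(2\|u_i\|^2,\,-4u_i,\,2)-14\lambda^le .
\]
Then $\|\psi_{i,l}\|\le2.6$, $\ip{\psi_{i,l}}{x^*}\ge1-14\lambda>0$, and
$\ip{\psi_{i,l}}{x^{(j)}}=\|u_i-u_j\|^2-14\lambda^l$. If $i$ and $j$ first
differ in position $h$, \eqref{eq:dist} gives
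\begin{equation}\label{eq:psi}
\ip{\psi_{i,h}}{x^{(j)}}\le-8\lambda^h,\qquad
0\le\ip{\psi_{i,l}}{x^{(j)}}\le6\lambda^h\quad\text{for }l>h .
\end{equation}

\medskip\noindent\emph{Step 2: the adversary.}
For each word $w$ of length less than $L$, draw $Z_w$ independently and
uniformly from $[k]$. The word $j$ is \emph{played} if $j_l\le Z_{j_{<l}}$ for
every $l$. Draw a hidden sign $\sigma_j$ for every $j\in[N]$. For each played
$j$, in increasing order, the adversary runs one block at location $j$ with
context $x^{(j)}$ and sign $\sigma_j$. This takes at most $N^3\le T$ rounds, and
the remaining rounds use $x^*$. The expected number of blocks is
$(\frac{k+1}2)^L\ge2^{-L}N$.

\medskip\noindent\emph{Step 3: the tests.}
Let $\eta=(\lambda/2)^L/k$, and let $E_{i,l}$ be the event
$\{Z_{i_{<l}}=i_l-1\}$. Define
\[
\vartheta_i=\eta e+\sum_{l=1}^L2^{-l}\,\ind{E_{i,l}}\,\psi_{i,l}
\quad(i\in[N]),\qquad\vartheta_{N+1}=(-1,0,2).
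\]
All these vectors have norm at most $3$ and a positive inner product with $x^*$.
We claim two further properties.
\begin{enumerate}
\item[(a)] If $j\ge i$ is played, then $\ip{\vartheta_i}{x^{(j)}}\ge\eta$.
\item[(b)] Let $j<i$. Conditionally on $j$ being played and on the list of words
played before it, $\ip{\vartheta_i}{x^{(j)}}$ has mean at most $-\eta$.
\end{enumerate}

For (a), suppose that $E_{i,l}$ holds. If $j_{<l}=i_{<l}$, then
$j_l\ge i_l>Z_{i_{<l}}$, so $j$ would not be played. Thus $i$ and $j$ first
differ before position $l$, and $\ip{\psi_{i,l}}{x^{(j)}}\ge0$ by
\eqref{eq:psi}.

For (b), the case $i=N+1$ holds because $\|u_j\|^2-\frac12\le-\eta$. Otherwise,
let $h$ be the first position where $i$ and $j$ differ, so that $j_h<i_h$. The
conditioning event consists of the inequalities $Z_{j_{<l}}\ge j_l$, together
with conditions on variables $Z_w$ for which every extension of $w$ precedes
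$j$. Under this conditioning, $Z_{j_{<l}}$ is uniform on $\{j_l,\dots,k\}$. For
$l>h$, every extension of $i_{<l}$ follows $j$, so $Z_{i_{<l}}$ is still uniform
on $[k]$. The conditional probability of $E_{i,l}$ is therefore $0$ for $l<h$,
at least $1/k$ for $l=h$, and at most $1/k$ for $l>h$. By \eqref{eq:psi}, the
conditional mean is at most
\[
\eta+\frac{\lambda^h}k\Big(-8\cdot2^{-h}+6\sum_{l>h}2^{-l}\Big)
\le\eta-\frac2k\Big(\frac\lambda2\Big)^h\le-\eta .
\]

\medskip\noindent\emph{Step 4: conclusion.}
The means $\nu_i+\sigma_i\Delta$ increase with $i$. Let $i(p)$ be the least $i$
whose mean exceeds $p$, or $N+1$ if there is none. Set
$\theta_p=\vartheta_{i(p)}/3$.

Condition on all hidden signs, on $x_1,\dots,x_t$, on the earlier labels and on
$p_t$. This determines $i(p_t)$ and $\mu_t$, and reveals nothing about $(Z_w)$
beyond what the contexts reveal. If round $t$ lies in the block of $j$, then
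$\mu_t>p_t$ exactly when $j\ge i(p_t)$. By (a) and (b), the conditional mean of
$\ip{\theta_{p_t}}{x_t}(\mu_t-p_t)$ is at least $\frac\eta3|\mu_t-p_t|$. Outside
the blocks this quantity is nonnegative, since $x_t=x^*$ and $\mu_t=1$. Hence
\eqref{eq:test} holds with $\gamma=\eta/3$.

Since $\lambda^L=64^{-L}N^{-2/(d-2)}$, Lemma~\ref{lem:test} yields
\[
\E[\smcal_1]\ge\frac{\eta\,2^{-L}N^2}{48}
=\frac{N^{2-\frac2{d-2}}}{48\,k\,256^{L}}
\ge\frac{T^{\frac23-\frac2{3(d-2)}}}{48\cdot2^{11L}} .
\]
The bound on $\E[\smcal_2]$ follows from \eqref{eq:cs} and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pack}}
\begin{proof}
Let $N=2^L$ be the largest power of two with $N^{3+2/D}\le T$. Put
\[
g=N^{-1/D},\qquad K=\lfloor g^{-2}\rfloor,\qquad
s=\Big(\sum_{l\ge0}4^{-l/D}\Big)^{1/2},\qquad r=\frac{(3K)^{-1/D}}{s}.
\]
Then $K\ge g^{-2}/2$ and $KN^3\le T\le32N^3g^{-2}$.

\emph{Contexts.} Identify $[N]$ with $\{0,1\}^L$ in lexicographic order, and
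write $j_{\le l}$ for the first $l$ digits of $j$. Take an orthonormal family
consisting of a vector $f_a$ for each $a\in[K]$ and a vector $e_w$ for each
binary word $w$ of length at most $L$. Let $\cX$ consist of $0$ and the points
\[
x^{(j,a)}=r\Big(f_a+\sum_{l=1}^L2^{-l/D}e_{j_{\le l}}\Big),\qquad
j\in[N],\ a\in[K].
\]
All norms are at most $rs\le1$.

To bound the packing dimension, consider a subset with pairwise distances
greater than $4\gamma$. If $2\gamma\ge rs$, it has at most one point. Otherwise,
let $l\ge1$ be the least integer with $rs2^{-l/D}\le2\gamma$. Two points that
share $a$ and the first $\min(l,L)$ digits of $j$ are within distance $4\gamma$.
The size of the subset is therefore at most
\[
1+K2^l\le3K\Big(\frac{rs}{2\gamma}\Big)^D\le\gamma^{-D}.
\]

\emph{Adversary.} For every pair $(j,a)$, in a fixed order, the adversary runs
one block at location $j$ with context $x^{(j,a)}$. Denote its mean by
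$\mu^{(j,a)}$. The remaining rounds use the context $0$.

\emph{Tests.} Given $p$, let $\nu_j$ be a nearest location, and let $w_l$ be
$j_{\le l}$ with its last digit flipped. Define
\[
\vartheta_p=g\sum_{a=1}^K\operatorname{sgn}(\mu^{(j,a)}-p)\,f_a
+2g\sum_{l=1}^L2^{l/D}(1-2j_l)\,e_{w_l}.
\]
Since $g2^{L/D}=1$, we have $\|\vartheta_p\|^2\le1+4s^2\le9s^2$.

At location $j$ we have
$\ip{\vartheta_p}{x^{(j,a)}}=rg\operatorname{sgn}(\mu^{(j,a)}-p)$. If $j'>j$,
then $\nu_{j'}-p\ge\frac1{4N}>\Delta$, so $\mu^{(j',a)}>p$. Exactly one $w_l$ is
a prefix of $j'$, and $j_l=0$ for this $l$. Hence
$\ip{\vartheta_p}{x^{(j',a)}}\ge2rg-rg=rg$. The case $j'<j$ is symmetric. Thus
$\theta_p=\vartheta_p/(3s)$ satisfies \eqref{eq:test} with margin $rg/(3s)$.

There are $NK$ blocks, so Lemma~\ref{lem:test} gives
$\E[\smcal_1]\ge rN^2/(96sg)$. By \eqref{eq:cs} and Jensen's inequality,
\[
\E[\smcal_2]\ge\frac{r^2N}{32\cdot96^2s^2}\ge c_D'\,N^{1-4/D^2}
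\ge c_D\,T^{\frac{D^2-4}{D(3D+2)}},
\]
where $c_D'$ and $c_D$ are positive and depend only on $D$. The last exponent
equals $\alpha\big(\frac{D^2-4}{D+6}\big)$, which is at least $\alpha(D-6)$
because $\alpha$ is increasing.
\end{proof}

\end{document}
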